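# Slow adaptive coupling finds the sharp synchronization bound of dissipative networks with a common random input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive coupling is used because the coupling strengths supplied by Lyapunov functions are much too large. We show that slow adaptation removes this excess for a class of edge-based and single-gain algorithms that keep the left eigenvector of the coupling matrix fixed. The nodes are identical, dissipative about one point and QUAD on bounded sets, and their Jacobians satisfy an irreducibility condition. They receive a common nondegenerate white-noise input, which may be arbitrarily weak. With fixed weights, the master stability boundary is then the sharp bound for global almost sure synchronization. With adaptive weights started outside the stable region, from initial data having a density, the transverse Lyapunov exponent of the final network tends to zero in probability as the adaptation rate tends to zero. The results apply to networks of Lorenz, Lorenz-96 and Hopfield systems.

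*Key words:* Adaptive algorithm, Synchronization, Sharp bound, Master stability function, Common noise.

## 1. Introduction

A standard model of a complex network is
$$\dot z^i=F(z^i)+c\sum_{j=1}^m l_{ij}\Gamma z^j,\qquad z^i\in\mathbb R^n,\quad i=1,\dots,m. \tag{1}$$
Under a QUAD condition it synchronizes once $c$ exceeds an explicit constant [3]. That constant is usually far from the truth. Lu, Liu and Chen [1] recall an example from [2] in which theory asks for $c=0.7$, while simulations synchronize from $0.06$ on. The difficulty of finding a sharp bound is their reason for turning to adaptive weights.

The theorems in [1], like those in [4–6], say that the nodes synchronize under adaptation. The bound on the final weights that the proof in [1] provides involves the same conservative constant as before. So it remains to decide whether adaptation closes the gap that motivated it.

The natural candidate for a sharp bound is the zero of the master stability function [7]. It is a local quantity, and in general it does not govern the global behavior of a deterministic network [8]. Its relation to adaptive laws has been studied numerically and by linearization [9–11].

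In this paper all nodes receive a common random input, of arbitrarily small but fixed intensity. Let $\lambda$ be the largest transverse Lyapunov exponent, and let Assumptions 1 and 2 below hold.

- The adaptive algorithm synchronizes almost surely, although QUAD is required only on bounded sets (Theorem 1).
- A fixed network with $\lambda<0$ synchronizes almost surely from every initial state. If $\lambda>0$, it almost surely fails from almost every initial state (Theorem 2).
- **Main result.** If the initial data have a density and initially $\lambda\ge0$, then the final weights satisfy $\lambda\le0$ almost surely, and $\lambda\to0$ in probability as the adaptation rate tends to zero (Theorem 3).

For $\Gamma=I$ and chaotic nodes, the last statement says that the spectral gap of the final network converges to the Lyapunov exponent of a single node. The algorithm estimates neither number.

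Passing from local to global stability by means of noise, and using small moments as Lyapunov functions, are established ideas [12–14]. The stable half of Theorem 2 follows that pattern. Genericity of stabilizing limit gains was studied for deterministic linear plants by Townley [15].

The closest precedent we know for our instability result is due to Chemnitz and Engel [16]. They show that stochastic gradient descent avoids unstable points of a manifold of equilibria, using a strongly irreducible and contracting linearization. The linearization of a network with more than two nodes is reducible, because it splits into modes. Moreover, the algorithm chooses its own limit, at which some modes may be exactly neutral. Lemmas 4, 5 and 7 overcome these two difficulties.

## 2. Basic concepts and assumptions

Fix $m\ge2$ and a vector $\theta$ with $\theta_i>0$ and $\sum_i\theta_i=1$. A *coupling matrix* is a matrix $W=(w_{ij})$ with
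$$w_{ij}\ge0\ \ (i\ne j),\qquad W\mathbf 1=0,\qquad \theta^TW=0 .$$
Every strongly connected weighted digraph gives a coupling matrix for a suitable $\theta$ [3]. We study
$$dz^i=\Big[F(z^i)+\sum_{j=1}^m w_{ij}\Gamma z^j\Big]dt+\Sigma\,dB, \tag{2}$$
where $\Sigma$ is invertible and the $n$-dimensional Brownian motion $B$ is the same for all nodes. *Synchronization* means $z^i(t)-z^j(t)\to0$ for all $i,j$.

**Assumption 1.** $F$ is $C^2$ with bounded second derivatives. There are a positive definite matrix $P$ and $\eta>0$ such that $P\Gamma$ is symmetric positive semidefinite and the following hold.

(a) For each $R$ there is $c_R\ge 0$ such that, for $|u|,|v|\le R$,
$$[u-v]^TP[F(u)-F(v)]\le c_R[u-v]^TP\Gamma[u-v]-\eta|u-v|^2 .$$

(b) There is one point $z_*$ such that, for all $u$,
$$[u-z_*]^TP[F(u)-F(z_*)]\le-\eta|u-z_*|^2 .$$

**Assumption 2.** For each $\nu\in\mathbb C$ with $\operatorname{Re}\nu\ge0$, the matrices $A_\nu(x)=F'(x)-\nu\Gamma$, $x\in\mathbb R^n$, have no common invariant subspace other than $0$ and $\mathbb C^n$.

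**Remark 1.** Condition (a) is automatic when $P\Gamma$ is positive definite. The point $z_*$ need not be an equilibrium, and (b) is compatible with chaos. Examples are given in Section 6.

In the proofs we use the variable $P^{1/2}(z^i-z_*)$. Thus $P=I$, $z_*=0$, and $\Gamma$ is symmetric positive semidefinite.

**Notation 1.** Euclidean and operator norms are written $|\cdot|$. Put
$$\|z\|^2=\sum_i\theta_i|z^i|^2,\qquad x=\sum_i\theta_iz^i,\qquad y^i=z^i-x .$$
Then $\|z\|^2=|x|^2+\|y\|^2$, and synchronization means $y\to0$. The letters $C,c$ denote positive constants that may change from line to line.

By (b), the isolated node
$$dx=F(x)\,dt+\Sigma\,dB \tag{3}$$
satisfies $x^TF(x)\le C-\eta|x|^2/2$. Its second moment is therefore bounded by $C(1+|x(0)|^2)$ at all times. It has a unique stationary law $\mu$, which is ergodic, equivalent to Lebesgue measure and of finite second moment [17].

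**Notation 2.** Let $\Phi_\nu(t)$ be the fundamental matrix of $\dot v=A_\nu(x(t))v$. Along the stationary solution of (3), the limit
$$\Lambda(\nu)=\lim_{t\to\infty}t^{-1}\log|\Phi_\nu(t)|$$
exists and is constant almost surely, by the Furstenberg–Kesten theorem. This is the *master stability function*, and $\Lambda(\bar\nu)=\Lambda(\nu)$.

Let $\nu_1,\dots,\nu_{m-1}$ be the eigenvalues of $-W$ on $\theta^\perp$. Their real parts are nonnegative by Gershgorin's theorem. The *transverse exponent* is
$$\lambda(W)=\max_j\Lambda(\nu_j).$$

## 3. Global synchronization analysis of the adaptive algorithm

Let $L_0,\dots,L_N$ be coupling matrices such that $L_1+\dots+L_N$ is irreducible. For $a\in[0,\infty)^N$ put $W(a)=L_0+\sum_{k\ge1}a_kL_k$ and $\lambda(a)=\lambda(W(a))$. Define
$$q_k(z)=\frac12\sum_{i\ne j}\theta_i(L_k)_{ij}[z^i-z^j]^TP\Gamma[z^i-z^j]=-\sum_{i,j}\theta_i(L_k)_{ij}(z^i)^TP\Gamma z^j . \tag{4}$$
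The second equality uses $L_k\mathbf 1=0$ and $\theta^TL_k=0$. Note that $q_k(z)=q_k(y)\ge0$. The adaptive algorithm is (2) with
$$W=W(a(t)),\qquad \dot a_k=\alpha\,q_k(z),\quad k=1,\dots,N, \tag{5}$$
where $\alpha\in(0,1]$ is the adaptation rate. The value $\alpha=0$ gives a fixed network. Initial conditions are deterministic unless stated otherwise.

**Remark 2.** For each pair $\{i,j\}$ of neighbors, take one $L_k$ whose only nonzero off-diagonal entries are $(L_k)_{ij}=1/\theta_i$ and $(L_k)_{ji}=1/\theta_j$. Then
$$\dot w_{ij}=\alpha\theta_i^{-1}[z^i-z^j]^TP\Gamma[z^i-z^j].$$
This is the algorithm of [1] with a rate inserted and with a symmetric neighbor relation, which guarantees that $\theta$ is preserved. One-way links may be placed in $L_0$. The choice $N=1$, $L_0=0$ adapts the single gain $c$ of (1) on any strongly connected digraph.

**Theorem 1.** *Under Assumption 1, for every initial condition and every $\alpha\in(0,1]$, algorithm (5) almost surely synchronizes the network, and $a(t)$ tends to a finite limit $a^\infty$. Moreover,*
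$$\mathbb E|a^\infty|^2+\alpha\,\mathbb E\int_0^\infty(1+\|z\|^2)\|y\|^2dt\le C, \tag{6}$$
*where $C$ depends on the initial condition but not on $\alpha$.*

We need one lemma. It rests on the invariance of $\theta$, the idea stressed in [1]. Let $\mathcal L$ be the generator of (2), (5).

**Lemma 1.** *Solutions exist for all time. There is $\kappa>0$, independent of the weights, such that*
$$\mathcal L e^{\kappa\|z\|^2}\le\eta\big(1-\tfrac\kappa2\|z\|^2\big)e^{\kappa\|z\|^2}. \tag{7}$$

*Proof.* By (4) and Assumption 1(b), $\mathcal L\|z\|^2\le C_0-\eta\|z\|^2$. This excludes explosion of $z$, and hence of $a$. The quadratic variation of $\|z\|^2$ grows at rate $4|\Sigma^Tx|^2\le4|\Sigma|^2\|z\|^2$. Itô's formula gives (7) when $\kappa C_0\le\eta$ and $4\kappa|\Sigma|^2\le\eta$. ∎

*Proof of Theorem 1.* The noise cancels in $y$, and
$$\frac d{dt}\|y\|^2=h-2q_0-2\sum_{k\ge1}a_kq_k,\qquad h=2\sum_i\theta_i(y^i)^T[F(z^i)-F(x)]. \tag{8}$$
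We always have $h\le C(1+\|z\|)\|y\|^2$. Put $\bar q=\sum_{k\ge1}q_k$. Irreducibility gives $\sum_i\theta_i(y^i)^T\Gamma y^i\le C\bar q$. By Assumption 1(a), it follows that $h\le C_R\bar q-2\eta\|y\|^2$ when $\|z\|\le R$.

Combine (7) with the first bound on $h$ outside a large ball, and with the second inside it. This gives
$$\mathcal L\big(e^{\kappa\|z\|^2}\|y\|^2\big)\le C\bar q-c(1+\|z\|^2)\|y\|^2 .$$
Let $\tau$ be a bounded stopping time up to which $z$ is bounded. Since $\alpha\int_0^\tau\bar q\,dt\le\sqrt N|a(\tau)|$,
$$\alpha\,\mathbb E\int_0^\tau(1+\|z\|^2)\|y\|^2dt\le C(1+\mathbb E|a(\tau)|).$$
By (5) and (8), $\frac d{dt}(\alpha\|y\|^2+|a|^2)\le\alpha h$. Hence $\mathbb E|a(\tau)|^2\le C(1+\mathbb E|a(\tau)|)$. So $\mathbb E|a(\tau)|^2$ is bounded independently of $\tau$ and $\alpha$, and monotone convergence gives (6).

Finally, $\|y\|^2$ and the positive part of its derivative are almost surely integrable on $[0,\infty)$. Therefore $y\to0$. ∎

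## 4. The sharp bound for fixed coupling

From now on Assumptions 1 and 2 are in force.

**Theorem 2.** *Let $W$ be a fixed coupling matrix in (2).*

*(i) If $\lambda(W)<0$, the network synchronizes almost surely from every initial state.*

*(ii) If $\lambda(W)>0$, synchronization has probability zero from Lebesgue almost every initial state.*

The proof uses six lemmas. We allow every $\alpha\in[0,1]$ in them, since they also serve the adaptive algorithm.

### 4.1. Comparison with an isolated node

In the variables $(x,y,a)$ the system reads
$$dx=[F(x)+b(x,y)]dt+\Sigma\,dB,\qquad \dot y=A(x,a)y+\mathcal R(x,y),\qquad \dot a=\alpha q(y), \tag{9}$$
where $A(x,a)=I\otimes F'(x)+W(a)\otimes\Gamma$ and $b=\sum_i\theta_iF(z^i)-F(x)$. By Taylor's formula, uniformly in $x$,
$$|b|\le C\|y\|^2,\qquad \mathcal R(x,0)=0,\qquad \|\mathcal R(x,y)-\mathcal R(x,y')\|\le C(\|y\|+\|y'\|)\|y-y'\| . \tag{10}$$

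For any continuous path $x(\cdot)$, the equations for $(y,a)$ have a global solution. Indeed, Assumption 1(b) and $|F(u)|\le C(1+|u|^2)$ give
$$\frac d{dt}\|y\|^2\le2\sum_i\theta_i(z^i-x)^TF(z^i)\le C(1+|x|)(1+|x|^2+\|y\|^2).$$

Let $\mathbb P$ be the law of (9), and let $\mathbb Q$ be the law obtained by deleting $b$. Under $\mathbb Q$, the path $x$ solves (3) and does not depend on $(y(0),a(0))$. We write $\mathbb Q_x$ and $E_x$ for this law and its expectation when the path starts at $x$. Girsanov's theorem, applied until $\int_0^t\|y\|^4ds$ reaches a given level, shows that
$$\mathbb P\text{ and }\mathbb Q\text{ have the same null sets inside }\Big\{\int_0^\infty\|y\|^4dt<\infty\Big\}. \tag{11}$$

Choose $R_0$ with $\eta(1-\kappa s^2/2)\le-1-s$ for $s\ge R_0$. By (7), $\mathbb P$-almost surely $\|z(t)\|\le R_0$ at arbitrarily large times. Put
$$K=\{x:|x|\le R_0\},\qquad D(t)=\int_0^t(1+|x(s)|)\,ds .$$
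By (7) with $y=0$, the process $\exp\big(\kappa|x(t)|^2+D(t)-C\int_0^t1_K(x)\,ds\big)$ is a $\mathbb Q$-supermartingale. So, if the path spends at most time $s$ in $K$ before a stopping time $\tau$, then
$$E_xe^{D(\tau)}\le e^{\kappa|x|^2+Cs}. \tag{12}$$

Given $T\ge1$, define the sampling times
$$t_0=0,\qquad t_{k+1}=\inf\{t\ge t_k+T:x(t)\in K\}.$$
Then (12) applies to $t_k$ with $s=kT$. Together with $e^u\le1+u+u^2e^{|u|}$, it gives the following implication for $x\in K$:
$$E_xX\le-1,\quad |X|\le CD(t_1)\quad\Longrightarrow\quad E_xe^{pX}\le1-p/2\quad\text{for }0<p\le p_0(C,T). \tag{13}$$

Let $\tilde{\mathbb Q}_x$ be the law of a path that equals $x+\Sigma B$ up to time $1$ and follows (3) afterwards. Under this law, given the path after time $1$, the first piece is a Brownian bridge. By Girsanov's theorem, $\mathbb Q_x$ is equivalent to $\tilde{\mathbb Q}_x$, with a density bounded below in probability, uniformly for $x\in K$. The same holds with any fixed time in place of $1$.

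### 4.2. The linearized equations

Throughout this subsection $\operatorname{Re}\nu\ge0$.

**Lemma 2.** *Let the path on $[0,1]$ be a Brownian bridge from $x$ to $x'$. For any nonzero $v\in\mathbb C^n$ and nonzero $U\in\mathbb C^{n\times n}$, we have $U\Phi_\nu(1)v\ne0$ with positive probability. There is $c_0=c_0(\nu)>0$ such that, for $x,x'\in K$, the event $|U\Phi_\nu(1)v|\ge c_0|U||v|$ has probability at least $c_0$.*

*Proof.* A step function is a bounded almost everywhere limit of continuous paths with prescribed endpoints, and the bridge has full support. So, for a bridge of duration $t$, the support of $\Phi_\nu(t)$ contains all products
$$e^{s_jA_\nu(x_j)}\cdots e^{s_1A_\nu(x_1)},\qquad s_i\ge0,\quad\sum_is_i=t. \tag{14}$$

Let $\mathcal A$ be the complex span of the same products with real $s_i$ and $\sum_is_i=0$. It is an algebra containing $I$, and it is stable under conjugation by $e^{sA_\nu(x)}$. By differentiation, it contains every $A_\nu(x)-A_\nu(x')$ and is stable under commutators with every $A_\nu(x)$. Hence it contains $[\mathfrak g,\mathfrak g]$, where $\mathfrak g$ is the complex Lie algebra generated by the $A_\nu(x)$.

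A complex Lie algebra of matrices that acts irreducibly satisfies $\mathfrak g\subset[\mathfrak g,\mathfrak g]+\mathbb CI$ [18, §19.1]. By Assumption 2, $\mathcal A$ therefore acts irreducibly, and $\mathcal Av=\mathbb C^n$.

Suppose $U\Phi_\nu(1)v=0$ almost surely. Then $USv=0$ for all products $S$ in (14) with $t=1$. By analyticity this persists for all real $s_i$ with sum $1$. Thus $Ue^{A_\nu(0)}\mathcal Av=0$, which forces $U=0$.

For the last assertion, the mean of $\min(1,|U\Phi_\nu(1)v|)$ is continuous and positive on the compact set $x,x'\in K$, $|U|=|v|=1$. ∎

The next lemma adapts an argument of Furstenberg and Kifer [19].

**Lemma 3.** *Let $M$ be a complex square matrix with spectrum in $\{\operatorname{Re}\nu\ge0\}$. Let $\Lambda_-$ and $\Lambda_+$ be the minimum and maximum of $\Lambda$ on this spectrum. Let $\Psi$ be the fundamental matrix of $\dot v=[I\otimes F'(x)-M\otimes\Gamma]v$. As $T\to\infty$, uniformly for $x\in K$ and $|v|=1$,*
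$$\Lambda_--o(1)\le T^{-1}E_x\log|\Psi(t_1)v|\le\Lambda_++o(1).$$
*Moreover, $\Lambda$ and $\lambda$ are continuous.*

*Proof.* The pair $(x(t),v(t))$, with $v(t)=\Psi(t)v/|\Psi(t)v|$, is a Feller process. We have $\log|\Psi(t)v|=\int_0^tg(x(s),v(s))ds$, where $g$ is continuous and $|g|\le C(1+|x|)$.

Let $\pi$ be an ergodic stationary law of the pair. Its first marginal is $\mu$. For $\pi$-almost every $(x,v)$, the vector $\Psi(t)v$ has growth rate $\int g\,d\pi$ almost surely.

Put $M$ in triangular form. Then $\Psi$ is block triangular with diagonal blocks $\Phi_\nu$. The top exponent of a block triangular cocycle is the largest top exponent of its diagonal blocks [19]. Hence $\int g\,d\pi\le\Lambda_+$.

The last nonzero block $v'$ of $v$ evolves exactly by some $\Phi_\nu$. Given the path after time $1$, the vectors that grow from time $1$ on at a rate less than $\Lambda(\nu)$ form a proper subspace. By Lemma 2 and the equivalence of $\mathbb Q_x$ and $\tilde{\mathbb Q}_x$, the vector $\Phi_\nu(1)v'$ avoids this subspace with positive probability. Hence $\int g\,d\pi\ge\Lambda_-$. By ergodic decomposition, both bounds hold for every stationary law.

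The mean occupation measures on $[0,T]$, from starting points with $x\in K$, have bounded second moments. Their limit points as $T\to\infty$ are stationary, even when the starting point varies with $T$. This proves the estimate with $T$ in place of $t_1$. The difference is bounded, because (12) gives $E_x[D(t_1)-D(T)]\le\kappa E_x|x(T)|^2\le C$.

For a scalar $M=\nu$, every stationary law thus gives $\int g\,d\pi=\Lambda(\nu)$. If $\nu_j\to\nu$, stationary laws for the $\nu_j$ all have marginal $\mu$, and their limit points are stationary for $\nu$. Hence $\Lambda(\nu_j)\to\Lambda(\nu)$. Continuity of $\lambda$ follows from that of the spectrum. ∎

We now show that even a neutral mode expands in every positive moment.

**Lemma 4.** *Let $\Lambda(\nu)\ge0$, and fix $T\ge1$, $p>0$ and an integer $\ell_0\ge1$. There is $\ell$ such that, for every $x\in K$ and $v\in\mathbb C^n$, some stopping index $k\in[\ell_0,\ell]$ satisfies*
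$$E_x|\Phi_\nu(t_k)v|^p\ge2|v|^p .$$

*Proof.* Write $\Phi=\Phi_\nu$ and $\Phi(s,t)=\Phi(s)\Phi(t)^{-1}$. We may take $|v|=1$.

*Step 1.* Along the stationary solution, put
$$N_t=\sup\{|\Phi(s,t)|:s\ge t,\ x(s)\in K\},\qquad S_t=\sup\{|\Phi(s)|:s\ge t,\ x(s)\in K\}.$$
We claim that $N_0=\infty$ almost surely. Otherwise, by ergodicity, $N_t$ and $S_t$ are almost surely finite. The function $S_t$ is nonincreasing, and $S_{t+d}\le S_t/2$ on the event
$$G_t=\{x(t)\in K,\ \ N_{t+d}\,|\Phi(t+d,t)|\le1/2\}.$$
Assumption 1(b) implies $|e^{dA_\nu(0)}|\le e^{-\eta d}$. By (14), $G_0$ therefore has positive probability for large $d$.

By Birkhoff's theorem, with positive probability the events $G_{jd}$ occur with positive frequency. Then $S_t$ decays exponentially. Since $K$ is visited at arbitrarily large times, this contradicts $\Lambda(\nu)\ge0$.

*Step 2.* Given $H$, let $\sigma=\inf\{t:x(t)\in K,\ |\Phi(t)v|\ge H\}$. Consider the event that $x(1)\in K$ and that $|\Phi(t,1)|\ge H/c_0$ at some $t\in[1,T']$ with $x(t)\in K$.

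Under $\tilde{\mathbb Q}_x$, the density of $x(1)$ is bounded below on $K$, uniformly for $x\in K$. By Step 1 and monotone convergence, the event has probability at least $c_1>0$ for a suitable $T'=T'(H)$, where $c_1$ does not depend on $H$ or $x$.

Condition on the path after time $1$, and apply Lemma 2 with $U=\Phi(t,1)$ at the first such $t$. We obtain $\tilde{\mathbb Q}_x(\sigma\le T')\ge c_0c_1$. Therefore $\mathbb Q_x(\sigma\le T')\ge c_2>0$, with $c_2$ independent of $H,x,v$.

*Step 3.* Take
$$k=\ell_0+\min\{j:t_j\ge\min(\sigma,T')\}\le\ell_0+T'+1 .$$
On $\{\sigma\le T'\}$ we have $|\Phi(t_k)v|\ge He^{-C[D(t_k)-D(\sigma)]}$. Between $\sigma$ and $t_k$, the path spends at most time $(\ell_0+1)T$ in $K$. By (12), applied from time $\sigma$, and Jensen's inequality, $E_x|\Phi(t_k)v|^p\ge c_3H^p$ with $c_3>0$ independent of $H,x,v$. Choose $H$ large. ∎

### 4.3. The network near synchrony

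Fix $a^*\in[0,\infty)^N$. Let $\zeta$ be the exit time of $(y,a)$ from
$$\mathcal U_r=\{\|y\|<r,\ |a-a^*|<r\},$$
and put
$$S=\int_0^\zeta\|y\|^pdt+\sum_{k:\,t_k<\zeta}\ \sup_{t_k\le t\le\min(t_{k+1},\zeta)}\|y(t)\|^p .$$
The first bound in the next lemma makes no assumption on the stability of $a^*$.

**Lemma 5.** *For all large $T$, and then all small $p\in(0,1]$, there are $r_0\in(0,1]$ and $C$ with the following property. Let $r\le r_0$, $\alpha\in[0,1]$, $x(0)\in K$ and $(y(0),a(0))\in\mathcal U_r$. Under both $\mathbb P$ and $\mathbb Q$, we have $ES\le Cr^p$, and $y\to0$ almost surely on $\{\zeta=\infty\}$. If $\lambda(a^*)<0$, then also $ES\le C\|y(0)\|^p$.*

*Proof.* Let $\nu_j$ be the eigenvalues of $-W(a^*)$ on $\theta^\perp$. Let $J_-$ be the set of indices with $\Lambda(\nu_j)<0$, and let $J_+$ be the rest.

By Lemma 3 and (13), for large $T$ and small $p$,
$$E_x|\Phi_{\nu_j}(t_1)v|^p\le(1-p/2)|v|^p\qquad(j\in J_-,\ x\in K).$$
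Choose $\ell_0$ with $\sum_{k\ge\ell_0}(1-p/2)^k\le1/2$. Iteration gives $E_x|\Phi_{\nu_j}(t_k)v|^p\le|v|^p/2$ for $j\in J_-$ and every random index $k\ge\ell_0$. Choose $\ell\ge\ell_0$ so that Lemma 4 holds for all $j\in J_+$.

Let $\varepsilon\in(0,1)$. Use a Jordan basis for $W(a^*)$ on $\theta^\perp$, scaled so that the off-diagonal entries are small. Write $y_j\in\mathbb C^n$ for the coordinates of $y$, and put $|y|_*=\max_j|y_j|$. By (10), for a suitable scaling and small $r_0$,
$$|\dot y_j-A_{\nu_j}(x)y_j|\le\varepsilon|y|_*\qquad(t<\zeta).$$
After $\zeta$, continue the process with $b=0$ and $\dot y_j=A_{\nu_j}(x)y_j$. This does not affect $S$. Gronwall's inequality gives
$$|y(t)|_*\le e^{C_1D(t)}|y(0)|_*,\qquad |y_j(t)-\Phi_{\nu_j}(t)y_j(0)|\le\varepsilon e^{C_1D(t)}|y(0)|_* . \tag{15}$$
The constant $C_1$ depends only on $F$, $\Gamma$ and the $\nu_j$. So we may assume from the start that $pC_1\le1/4$.

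Define
$$V(y)=\max_{j\in J_+}|y_j|^p-\sum_{j\in J_-}|y_j|^p,$$
where an empty maximum is zero. Let $k$ be the index that Lemma 4 assigns to the largest $y_j(0)$ with $j\in J_+$, or let $k=\ell_0$ if $J_+$ is empty. Call $[0,t_k]$ a *round*.

Under $\mathbb Q$, the unperturbed linear equations increase $V$ over a round by at least $\frac12|y(0)|_*^p$ in expectation. We make three changes in turn. Each costs at most $\frac18|y(0)|_*^p$.

1. *Restore the perturbation.* By (15) and subadditivity of $s\mapsto s^p$, the cost is at most $m\varepsilon^pE_xe^{D(t_\ell)}|y(0)|_*^p$. Fix $\varepsilon$ small. This also fixes the basis.

2. *Replace $V$ by $\tilde V=\min(V,Hr^p)$.* Since $|y(0)|_*^p\le C'r^p$, the cost is at most
$$|y(0)|_*^p\,E_x\big[e^{D(t_\ell)/4};\ C'e^{D(t_\ell)/4}>H\big].$$
Fix $H$ large, independently of $r$.

3. *Replace $\mathbb Q$ by $\mathbb P$, if required.* Since $|b|\le Cr^2$, the Girsanov density $Z$ on $[0,t_\ell]$ satisfies $E_xZ^2\le(E_xe^{Cr^4t_\ell})^{1/2}$. By (12), $E_x(Z-1)^2\to0$ uniformly as $r\to0$. Also $|\tilde V(y(t_k))|\le me^{D(t_\ell)/4}|y(0)|_*^p$. Apply the Cauchy–Schwarz inequality and decrease $r_0$.

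Thus, under either law,
$$E\tilde V(y(t_k))-\tilde V(y(0))\ge\tfrac18|y(0)|_*^p .$$
Repeat rounds as long as they start before $\zeta$, and let $s_1=0,s_2,\dots$ be their starting times. Summing gives
$$E\sum_i|y(s_i)|_*^p\le8\big[\sup\tilde V-\tilde V(y(0))\big].$$
The right side is at most $Cr^p$. If $J_+$ is empty, then $\sup\tilde V=0$ and it is at most $C\|y(0)\|^p$.

By (15), the first round contributes at most $Ce^{D(t_\ell)/2}|y(0)|_*^p$ to $S$, and later rounds are bounded in the same way. The factor $e^{D(t_\ell)/2}$ is bounded in $L^2(\mathbb Q_x)$ for $x\in K$, so it has bounded mean under both laws. This proves the bounds on $ES$. All rounds are almost surely finite, so $S<\infty$ and $\zeta=\infty$ imply $y\to0$. ∎

**Lemma 6.** *Let $\lambda(a^*)<0$. There is $\rho>0$ such that, for every $R$, there are $\delta,H,\alpha_0>0$ with the following property. If $0\le\alpha\le\alpha_0$, $\|z(0)\|\le R$ and $|a(0)-a^*|\le\rho$, then*
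$$\mathbb P\Big(y\to0\ \text{ and }\int_0^\infty\|y\|^2dt\le H\Big)\ge\delta .$$

*Proof.* Take $r=r_0$ from Lemma 5 and $\rho=r/4$.

Suppose first that $\|z(0)\|\le r_1<\min(r,R_0)$ and $|a(0)-a^*|\le r/2$. With probability at least $1/2$ we have $S\le2Cr_1^p$. For small $r_1$, this implies that up to time $\zeta$,
$$\|y\|\le r/2,\qquad\int\|y\|^2dt\le1,\qquad|a-a(0)|\le r/4 .$$
Hence $\zeta=\infty$ and $y\to0$.

It remains to reach such a state. Put $\beta(t)=\Sigma B(t)+F(0)t$ and $\tilde z^i=z^i-\beta$. Then
$$\frac{d\tilde z^i}{dt}=F(\tilde z^i+\beta)-F(0)+\sum_jw_{ij}\Gamma\tilde z^j .$$
While $|\beta|\le\varepsilon\le1$ and $\|\tilde z\|\le R+1$, Assumption 1(b) and (4) give
$$\|\tilde z(t)\|\le Re^{-\eta t}+C_R\varepsilon,$$
whatever the weights are.

Choose $t_*$ large and $\varepsilon$ small. The event $\sup_{[0,t_*]}|\beta|\le\varepsilon$ has positive probability. On it, $\|z\|\le R+2$ on $[0,t_*]$ and $\|z(t_*)\|\le r_1$. During this time $a$ moves by at most $C\alpha t_*(R+2)^2$, which is less than $r/4$ for small $\alpha$. Apply the Markov property at $t_*$. ∎

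**Lemma 7.** *Let $\lambda(a^*)>0$. There is $r>0$ such that, for every $\alpha\in[0,1]$, every $x(0)$ and almost every $(y(0),a(0))$,*
$$\mathbb P\big((y(t),a(t))\in\mathcal U_r\text{ for all large }t\big)=0 .$$
*If $\alpha=0$ and $a(0)=a^*$, the same holds for almost every $y(0)$.*

*Proof. Step 1: splitting the modes.* For $a$ near $a^*$, consider the eigenvalues of $-W(a)$ on $\theta^\perp$ that are close to those eigenvalues $\nu_j$ of $-W(a^*)$ with $\Lambda(\nu_j)>0$. Let $\Pi(a)$ be the corresponding spectral projection, acting on $y$. It is real, nonzero and smooth in $a$, and it commutes with $A(x,a)$.

Let $\Psi_a$ be the fundamental matrix of $\dot y=A(x,a)y$ at time $t_1$, with $a$ frozen. Let $u\in\operatorname{ran}\Pi(a)$ and $v\in\ker\Pi(a)$ be unit vectors. For $a=a^*$ and large $T$, Lemma 3 shows that both
$$-\log\|\Psi_au\|\qquad\text{and}\qquad\log\|\Psi_av\|-\log\|\Psi_au\|$$
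have $\mathbb Q_x$-mean at most $-2$, for all $x\in K$.

Changing $(a,u,v)$ by $O(r)$ changes these variables by at most $C\min(D(t_1),re^{CD(t_1)})$. By (12), their means are at most $-1$ for $|a-a^*|\le r$, if $r$ is small. By (13), for small $p$ and $\gamma=1-p/2$,
$$E_x\|\Psi_au\|^{-p}\le\gamma,\qquad E_x\frac{\|\Psi_av\|^p}{\|\Psi_au\|^p}\le\gamma . \tag{16}$$
We take $T$, $p$ and $r$ so that Lemma 5 also holds.

*Step 2: two solutions along one path.* Work under $\mathbb Q_x$ with $x\in K$. Let $(y,a)$ and $(y',a')$ be driven by the same path and start in $\mathcal U_r$, with
$$a'(0)=a(0),\qquad 0\ne y'(0)-y(0)\in\operatorname{ran}\Pi(a(0)).$$
We claim that, for small $r$, the probability that both stay in $\mathcal U_r$ forever is at most $1/2$.

Put $\xi=y'-y$, $\phi=a'-a$ and $\rho=\|y\|+\|y'\|$. A subscript $k$ now denotes the value at $t_k$. Define
$$u_k=\Pi(a_k)\xi_k,\qquad v_k=\xi_k-u_k,\qquad\omega_k=\frac{\|v_k\|^p+|\phi_k|^p}{\|u_k\|^p},$$
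so that $\omega_0=0$. Let $d_k=D(t_{k+1})-D(t_k)\ge1$, and let $\Psi^{(k)}$ be the propagator of $A(x,a_k)$ from $t_k$ to $t_{k+1}$.

Suppose both solutions stay in $\mathcal U_r$ on $[t_k,t_{k+1}]$. On this interval $\rho(t)+|a(t)-a_k|\le\rho_ke^{Cd_k}$. By (9) and (10),
$$\|\dot\xi-A(x,a_k)\xi\|+|\dot\phi|\le\min(C,\rho_ke^{Cd_k})\,(\|\xi\|+|\phi|).$$
Use variation of constants, the smoothness of $\Pi$, and $\|\Psi^{(k)}u_k\|\ge e^{-Cd_k}\|u_k\|$. If $\omega_k<1$, we obtain
$$\|u_{k+1}-\Psi^{(k)}u_k\|+\|v_{k+1}-\Psi^{(k)}v_k\|+|\phi_{k+1}-\phi_k|\le\varepsilon_k\|\Psi^{(k)}u_k\|, \tag{17}$$
where $\varepsilon_k=\rho_ke^{C_2d_k}$. The constant $C_2$ does not depend on $T$, $p$ or small $r$, so we may assume $pC_2\le1$. By (12), the conditional mean of $\varepsilon_k^p$ at time $t_k$ is at most $C\rho_k^p$.

Fix $\bar\varepsilon\in(0,1)$ with $\gamma'=\gamma(1-\bar\varepsilon)^{-p}<1$. Let $G_k$ be the event that both solutions stay in $\mathcal U_r$ on $[0,t_k]$, and that $\omega_j<1$ and $\varepsilon_j\le\bar\varepsilon$ for all $j<k$. From (16) and (17),
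$$E[\|u_{k+1}\|^{-p};G_{k+1}]\le\gamma'E[\|u_k\|^{-p};G_k],$$
$$E[\omega_{k+1};G_{k+1}]\le E[\omega_k;G_k,\ \omega_k<1]+CE[\rho_k^p;G_k].$$
Since $\|u_k\|\le Cr$ on $G_k$, the first inequality gives $\mathbb Q_x(G_k)\to0$. The second gives
$$\mathbb Q_x(G_k,\ \omega_k\ge1)\le E[\omega_k;G_k]-E[\omega_{k+1};G_{k+1}]+CE[\rho_k^p;G_k].$$
Markov's inequality gives $\mathbb Q_x(G_k,\ \varepsilon_k>\bar\varepsilon)\le CE[\rho_k^p;G_k]$.

If both solutions stay forever, then almost surely one of these last two events occurs for some $k$. Summing over $k$, and applying Lemma 5 to each solution, bounds the probability of this by
$$C\sum_kE[\rho_k^p;G_k]\le Cr^p .$$
The constant does not depend on $r$, so the claim follows.

*Step 3: the exceptional set is null.* Let $f(x,y,a)$ be the $\mathbb Q$-probability of staying in $\mathcal U_r$ forever, starting from $(x,y,a)$. Fix $x\in K$ and $a$. By Step 2, the set $\{y:f(x,y,a)>3/4\}$ meets each translate of $\operatorname{ran}\Pi(a)$ in at most one point. It is therefore Lebesgue null.

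For a fixed path $x(\cdot)$, the map $(y(0),a(0))\mapsto(y_k,a_k)$ is a local diffeomorphism, so preimages of null sets are null. The $\mathbb Q$-law of the path does not depend on $(y(0),a(0))$. By Fubini's theorem, for almost every $(y(0),a(0))$,
$$f(x_k,y_k,a_k)\le3/4\quad\text{for all }k\ge1,\qquad\mathbb Q\text{-almost surely}.$$
For $\alpha=0$, the same argument applies to $y(0)$ alone.

Consider the event of staying in $\mathcal U_r$ from $t_j$ on, where $j\ge1$. Its conditional probability at each later $t_k$ is at most $3/4$. By Lévy's zero–one law, it is $\mathbb Q$-null. Hence so is the event in the lemma.

Under $\mathbb P$, the path visits $K$ at arbitrarily large times. Apply Lemma 5 at the first visit after each integer time. It shows that, $\mathbb P$-almost surely on the event in the lemma, $\int_0^\infty\|y\|^4dt<\infty$. By (11), that event is $\mathbb P$-null. ∎

*Proof of Theorem 2.* Take $L_0=W$, $a=a^*=0$ and $\alpha=0$. Part (ii) follows from Lemma 7.

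For (i), Lemma 6 shows that the conditional probability of synchronization is at least $\delta$ whenever $\|z\|\le R_0$. This happens at arbitrarily large times. By Lévy's zero–one law, synchronization has probability one. ∎

## 5. Convergence of the adaptive weights to the sharp bound

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the invertible matrix $\Sigma$ be fixed, and let $a^\infty$ be the limit produced by algorithm (5).*

*(i) For every $\alpha\in(0,1]$ and almost every $(z(0),a(0))$, we have $\lambda(a^\infty)\le0$ almost surely.*

*(ii) For every $(z(0),a(0))$ with $\lambda(a(0))\ge0$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\inf_{t\ge0}\lambda(a(t))<-\varepsilon\Big)\to0\qquad(\alpha\to0).$$
*If instead $\lambda(a(0))<0$, then $a^\infty\to a(0)$ in probability.*

*(iii) Let $(z(0),a(0))$ be independent of $B$ and have a fixed density, with $\lambda(a(0))\ge0$ almost surely. Then*
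$$\lambda(a^\infty)\longrightarrow0\quad\text{in probability as }\alpha\to0 .$$

*Proof.* (i) By Theorem 1, $(y,a)\to(0,a^\infty)$. Cover $\{\lambda>0\}$ by countably many of the balls $|a-a^*|<r$ supplied by Lemma 7. If $\lambda(a^\infty)>0$, the solution eventually stays in one of the corresponding sets $\mathcal U_r$. For almost every initial condition, this has probability zero.

(ii) Let $\lambda(a^*)<0$, and let $O$ be the closed ball about $a^*$ with the radius $\rho$ of Lemma 6. We first show that the length of the curve $a(\cdot)$ inside $O$ tends to zero in mean.

Fix $R$, take $\delta,H,\alpha_0$ from Lemma 6, and let $\alpha\le\alpha_0$. Let $\sigma_1$ be the first time at which $\|z\|\le R$ and $a\in O$. Let $\sigma_{j+1}$ be the first such time $t$ with $\int_{\sigma_j}^t\|y\|^2ds\ge H+1$. By the strong Markov property, $\mathbb P(\sigma_{j+1}<\infty)\le(1-\delta)^j$. Therefore
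$$\mathbb E\int_0^\infty1_{\{\|z\|\le R,\ a\in O\}}\|y\|^2dt\le\frac{H+1}\delta .$$
We have $|\dot a|\le C\alpha\|y\|^2$, and (6) controls the times at which $\|z\|>R$. Hence
$$\mathbb E\int_0^\infty1_{\{a\in O\}}|\dot a|\,dt\le C\alpha\frac{H+1}\delta+\frac C{R^2}, \tag{18}$$
with $C$ independent of $\alpha$ and $R$. Let $\alpha\to0$ and then $R\to\infty$. This proves the assertion about the length. With $a^*=a(0)$, it also settles the case $\lambda(a(0))<0$.

Now let $\lambda(a(0))\ge0$. By (6), $\sup_t|a(t)|=|a^\infty|\le M$ outside an event of probability at most $C/M^2$. The set
$$\mathcal K=\{a:|a|\le M,\ -\varepsilon\le\lambda(a)\le-\varepsilon/2\}$$
is compact, so it is covered by finitely many balls $O$ as above.

By uniform continuity of $\lambda$, a curve in $\{|a|\le M\}$ that goes from $\lambda\ge0$ to $\lambda<-\varepsilon$ has length at least $d$ inside $\mathcal K$, for some $d=d(M,\varepsilon)>0$. By (18), the probability of this tends to zero. Finally let $M\to\infty$.

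(iii) Integrate (i) and (ii) over the initial condition, and use dominated convergence. ∎

For a coupling matrix $W$, put $\operatorname{gap}(W)=\min_j\operatorname{Re}\nu_j$. Let $\chi=\Lambda(0)$ be the largest Lyapunov exponent of the isolated node (3).

**Corollary 1.** *In the setting of Theorem 3(iii), let $\Gamma=I$ and $\chi>0$, and write $W^\infty=W(a^\infty)$. Then*
$$\operatorname{gap}(W^\infty)\ge\chi\ \text{ almost surely},\qquad\operatorname{gap}(W^\infty)\to\chi\ \text{ in probability as }\alpha\to0 .$$
*For a single gain, $W(a)=aL_1$, this says that $a^\infty\to\chi/\operatorname{gap}(L_1)$ in probability.*

*Proof.* Here $\Phi_\nu(t)=e^{-\nu t}\Phi_0(t)$, so $\lambda(W)=\chi-\operatorname{gap}(W)$. ∎

**Remark 3.** Theorem 2 shows in what sense these weights are sharp. Fix $\varepsilon\in(0,1)$ in Corollary 1. The fixed network $(1+\varepsilon)W^\infty$ synchronizes almost surely from every initial state. With probability tending to one as $\alpha\to0$, the fixed network $(1-\varepsilon)W^\infty$ almost surely fails from almost every initial state.

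**Remark 4.** Neither Assumption 1(b) nor the input can simply be dropped. Take $n=1$, $m=2$, $P=\Gamma=1$ and $w_{12}=w_{21}=a$. With $d=z^1-z^2$, the algorithm is $\dot a=\alpha d^2/2$.

For $F(u)=u$, only (b) fails, and the sharp bound is $a=1/2$. The quantity $(2a-1)^2+\alpha d^2$ is conserved. From $a(0)=0$ and $d(0)\ne0$ we therefore get $a^\infty\to1$, twice the sharp bound.

For $F(u)=-u+2\tanh u$, both assumptions hold by Example 2 below. For every $\Sigma\ne0$, integration by parts gives
$$\chi=\int F'd\mu=-2\Sigma^{-2}\int F^2d\mu<0 .$$
So $a^\infty\to a(0)$ in probability. For $\Sigma=0$, typical orbits of a node still have a negative exponent. But the square $[1,2]\times[-2,-1]$ is forward invariant while $a\le1/6$. Starting in it forces $a^\infty>1/6$ for every $\alpha>0$.

## 6. Applications to chaotic oscillators and neural networks

We verify Assumptions 1 and 2 with $P=I$ for three families. Theorems 1–3 then apply for every invertible $\Sigma$. A common invariant subspace of the $A_\nu(x)$ is also invariant under all differences $F'(x)-F'(x')$. We write $E_{ij}$ for the matrix units.

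**Example 1 (Lorenz).** Let
$$F(u)=\big(\sigma(u_2-u_1),\ \varrho u_1-u_2-u_1u_3,\ u_1u_2-\beta u_3\big)^T$$
with positive parameters. Let $\Gamma$ be diagonal and nonnegative with $\Gamma_{11}>0$. Coupling through the first coordinate alone is allowed. For $d=u-v$,
$$d^T[F(u)-F(v)]=-\sigma d_1^2-d_2^2-\beta d_3^2+d_1\big[(\sigma+\varrho-v_3)d_2+v_2d_3\big].$$
Young's inequality gives (a), and $z_*=(0,0,\sigma+\varrho)^T$ gives (b).

A nonzero common invariant subspace is invariant under $E_{21}$, $E_{31}$ and $E_{32}-E_{23}$. If it contains a vector with nonzero first coordinate, it is $\mathbb C^3$. Otherwise it contains a vector $v$ with $v_1=0$ and $v_2\ne0$. But then $A_\nu(0)v$ has first coordinate $\sigma v_2\ne0$, a contradiction.

**Example 2 (Hopfield networks).** Let $F(u)=-\Delta u+J\tanh(u)+I_0$, with $\tanh$ taken componentwise. Let $\Delta$ be positive diagonal, let $J$ be invertible and irreducible, and let $\Gamma$ be symmetric positive definite. Then (a) is automatic. Since
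$$|\tanh(s+d)-\tanh s|\le\max\big(\operatorname{sech}^2(s/2),\,4/s\big)|d|\qquad(s>0),$$
condition (b) holds with $z_*=s\mathbf 1$ and $s$ large.

A common invariant subspace is invariant under each $JE_{kk}$. If it contains a vector with nonzero $k$-th coordinate, it contains the $k$-th column of $J$. By irreducibility it then contains every column, so it is $\mathbb C^n$.

**Example 3 (Lorenz-96).** Let $n\ge8$, $\epsilon>0$, $\Gamma=I$ and
$$F_k(u)=(u_{k+1}-u_{k-2})u_{k-1}-\epsilon u_k,$$
with indices modulo $n$. Assumption 1 holds with $z_*=0$. A common invariant subspace is invariant under
$$H_k=\partial_kF'=E_{k+1,k+2}-E_{k+1,k-1}+E_{k-1,k-2}-E_{k+2,k+1}.$$
Since $H_kH_{k+3}=E_{k+1,k+1}$, it is spanned by coordinate vectors. The matrix $H_k$ sends the $(k+1)$-th coordinate vector to minus the next one. So the subspace is $0$ or $\mathbb C^n$.

For $\Sigma=\sqrt\epsilon\,I$ and all sufficiently small $\epsilon$, Bedrossian, Blumenthal and Punshon-Smith proved that $\chi>0$ [20, Theorem 1.1]. Corollary 1 therefore applies to nodes whose chaos is rigorously established.

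## 7. Conclusions

For dissipative nodes that satisfy Assumptions 1 and 2 and receive a common nondegenerate random input, the master stability boundary is the sharp bound for global synchronization. A slow integral adaptation law, started outside the stable region from initial data having a density, stops arbitrarily close to that boundary with probability tending to one. The QUAD constants, which produce the conservative bounds, do not enter this limit.

The noise intensity is held fixed as the adaptation rate tends to zero. We have not proved a rate of convergence, and the required adaptation rate may be very small when the noise is weak. The critical case $\lambda(W)=0$ of Theorem 2 is also left open.
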